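# ResNets of Tower Size: How Long Training Dynamics Follow the Large-scale Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaintron, Chizat and Maass proved that the training dynamics of ResNets converge to a large-scale limit, with a constant that grows like a tower of $K$ exponentials after $K$ gradient steps. We show that this tower cannot be removed. On a least-squares problem with eight samples in $\mathbb R^4$, tied embeddings, and GELU, SiLU, softplus or linear activation, two real parameters of the data can make the limit follow essentially any prescribed learning curve. Two curves that first differ at step $K$ cannot be told apart by any ResNet whose embedding dimension is below a tower of height $K$, even if both curves are strictly decreasing. A tower of height $K+O(1)$ always suffices. When the limit is stable, in the sense that it dissipates bounded energy, the tower collapses. In the worst case over bounded or affine activations, the required size is then $\exp\Theta(K^2)$ at a fixed learning rate, and $\exp\exp\Theta(T)$ in the training time $T$ as the learning rate vanishes.

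The lower bounds combine an exactly solvable case of the limit, a nested fixed-point construction and a two-point testing argument. The upper bounds come from a convergence estimate whose constant is explicit in the norm of the limit weights.

## 1 Introduction

A large-scale limit describes training only for as long as finite networks follow it. For residual networks (ResNets) with two-layer blocks, depth $L$, hidden width $M$ and embedding dimension $D$, Chaintron, Chizat and Maass [CCM26a] bound the distance to the limit after $K$ steps by a constant times
$$\mathrm{Rate}:=\frac1L+\sqrt{\frac D{LM}}+\frac1{\sqrt D}.$$
Their constant comes from $K$ nested uses of Grönwall's lemma and grows like a $K$-fold iterated exponential [CCM26a, Remark 9]. They propose improving this dependence as an open direction [CCM26a, Section 1.2]. Later works sharpen the dependence on the shape and on the data, again for bounded $K$ [CCM26b, GR26b].

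One might expect the tower to be an artefact of the proof. We show that it is a property of the dynamics, present even when the loss of the limit decreases geometrically to zero. We then determine what replaces it under stable training.

### 1.1 Gradient descent on ResNets and on their limit

**The ResNet.** We use the model of [CCM26a] with standard Gaussian initialization and frozen embeddings, rescaled so that hidden states have Euclidean norm of order one. Let $W\in\mathbb R^{D\times n}$ have independent $\mathcal N(0,1/D)$ entries. The embeddings are $WE_{\rm in}$ and $WE_{\rm out}$, for fixed matrices $E_{\rm in},E_{\rm out}$. Independent embeddings correspond to the two coordinate inclusions into $\mathbb R^n=\mathbb R^{d_{\rm in}+d_{\rm out}}$. *Tied* embeddings, which [CCM26a] also allows, correspond to $E_{\rm in}=E_{\rm out}=I_n$.

For a sample $(x,\mathrm{loss})$, the forward and backward passes are
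$$
\begin{aligned}
\hat h^0&=WE_{\rm in}x, &\hat h^\ell&=\hat h^{\ell-1}+\frac1{LM}\sum_{j=1}^M\hat v^{j\ell}\rho(\hat p^{j\ell}), &\hat y&=(WE_{\rm out})^\top\hat h^L,\\
\hat b^L&=WE_{\rm out}\nabla\mathrm{loss}(\hat y), &\hat b^{\ell-1}&=\hat b^\ell+\frac1{LM}\sum_{j=1}^M\hat u^{j\ell}\rho'(\hat p^{j\ell})\hat q^{j\ell},
\end{aligned}\tag{1.1}
$$
where $\hat p^{j\ell}=\hat u^{j\ell}\cdot\hat h^{\ell-1}$ and $\hat q^{j\ell}=\hat v^{j\ell}\cdot\hat b^\ell$. The weights start as independent $\mathcal N(0,I_D)$ vectors. Gradient descent with step $\eta LM$ on the average loss of $N$ samples $(x_i,\mathrm{loss}_i)$ reads
$$
\hat u^{j\ell}\leftarrow\hat u^{j\ell}-\frac\eta N\sum_i\rho'(\hat p_i^{j\ell})\hat q_i^{j\ell}\,\hat h_i^{\ell-1},\qquad
\hat v^{j\ell}\leftarrow\hat v^{j\ell}-\frac\eta N\sum_i\rho(\hat p_i^{j\ell})\,\hat b_i^\ell.\tag{1.2}
$$

**The limit.** We write the limit of [CCM26a] as a Gaussian Mean ODE, following [CCM26b]. Its weights $\theta_k=(u_k,v_k)$ are $\mathbb R^{2n}$-valued functions of a depth $s\in[0,1]$ and a seed $\omega\sim\mathcal N(0,I_{2n})$, with $\theta_0(s,\omega)=\omega$. At each step, with $p=u\cdot h$ and $q=v\cdot b$,
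$$
\begin{aligned}
h(0)&=E_{\rm in}x, &\partial_sh&=\mathbb E[v\rho(p)], &y&=E_{\rm out}^\top h(1),\\
b(1)&=E_{\rm out}\nabla\mathrm{loss}(y), &\partial_sb&=-\mathbb E[u\rho'(p)q].
\end{aligned}\tag{1.3}
$$
The weights are then updated at each $(s,\omega)$ by (1.2) without hats. The *Mean ODE in dimension $D$*, which is the case $L=\infty$, is the same system run in $\mathbb R^D$ with embeddings $WE_{\rm in},WE_{\rm out}$, conditionally on $W$. The error at step $K$ is
$$\Delta_K:=\max_i\Big(|\hat y_K(x_i)-y_K(x_i)|\vee\max_\ell|\hat h_K^\ell(x_i)-Wh_K(\ell/L,x_i)|\Big).$$

**Assumption 1.** We have $\eta\in(0,1]$ and $\rho\in C^2(\mathbb R)$. A constant $C_0$ bounds $n$, $N$, $|\rho(0)|$, $\|\rho'\|_\infty$, $\|\rho''\|_\infty$, $\|E_{\rm in}\|$, $\|E_{\rm out}\|$, $|x_i|$, $|\nabla\mathrm{loss}_i(0)|$ and $\mathrm{Lip}(\nabla\mathrm{loss}_i)$.

The lower bounds concern the following activations.

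**Assumption 2.** The activation is as in Assumption 1, and $\rho(x)-\rho(-x)=2\nu x$ for some $\nu>0$.

This holds for the identity, with $\nu=1$, and for GELU, SiLU and softplus, with $\nu=1/2$.

### 1.2 Main theorems

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=e^{\mathrm{tow}(k)}$. Identify $\mathbb R^4$ with $\mathbb C^2$ and fix a label $t>0$. For $\gamma\in[\frac12,2]^2$, the least-squares problem $\mathrm{LS}(\gamma)$ has tied embeddings and eight samples, indexed by $\mathsf e\in\{\pm1,\pm\mathrm i\}$ and a sign:
$$
x=(\sqrt{\gamma_1}\,\mathsf e,\ \pm\sqrt{\gamma_2}\,\mathsf e),\qquad
\mathsf c=(\sqrt{\gamma_1}(1-\mathrm i)\mathsf e,\ \pm\sqrt{\gamma_2}\,\mathsf e),\qquad
\mathrm{loss}(y)=\tfrac12(\mathsf c\cdot y-t)^2.
$$
The dot is the real inner product. We will see that, in the limit, all samples share the same residual $r_k=\mathsf c\cdot y_k(x)-t$. The training loss is therefore $r_k^2/2$.

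A *target curve* is any real sequence $(r_k^*)_{k\ge1}$ with $1/\mathrm{tow}(k)\le|r_k^*|\le\mathrm{tow}(k)$.

**Theorem 1.1 (Every learning curve occurs).** *Let Assumption 2 hold, let $\eta\in(0,1]$, and let $t\ge t_0(\eta,\nu)$. To each target curve $r^*$ one can assign $\gamma(r^*)\in[\frac12,2]^2$ such that the limit trained on $\mathrm{LS}(\gamma(r^*))$ satisfies*
$$\Big|\frac{r_k}{r_k^*}-1\Big|\le\frac1{10\,\mathrm{tow}(k)}\qquad\text{for all }k\ge1.$$
*If two target curves agree for all $k<K$, their parameters are at distance at most $\frac1{10}\mathrm{tow}(K)^{-4}$.*

**Theorem 1.2 (Tower size is necessary and sufficient).** *Parts (i) and (ii) concern the problems of Theorem 1.1.*

*(i) Let two target curves agree for $k<K$. Consider any ResNet or Mean ODE with $D\le\mathrm{tow}(K)^6$. The laws of its whole sequence of residuals on the two problems are within $1/10$ in total variation.*

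*(ii) Let $K\ge K_0(\rho,\eta,t)$, $D\le M$ and $L\le\mathrm{tow}(K-1)$. For every target curve, $\mathbb P(\Delta_K\ge\mathrm{tow}(K+1))\ge1/2$.*

*(iii) There is $C=C(C_0)$ such that, on every problem satisfying Assumption 1, the ResNet with $L=M=D=m\ge\mathrm{tow}(K+C)$ satisfies*
$$\mathbb P(\Delta_K\le m^{-1/4})\ge1-m^{-1/8}.\tag{1.4}$$

For example, take $r^*_k=1+2^{-k}$ as the first curve, and let the second switch to $10^{-k}$ from step $K$ on. Both limits have strictly decreasing loss. The first stalls at $1/2$ and the second converges geometrically to zero. By (i), on one of the two problems the residual of the network at step $K$ is wrong by at least $0.4$, with probability at least $0.45$.

A single problem can also defeat a given sequence of networks at every step.

**Corollary 1.3.** *In the setting of Theorem 1.1, choose for each $K\ge1$ a ResNet or Mean ODE with $D\le\mathrm{tow}(K)^6$. There is one $\gamma$ with the following properties. The limit has $0.9\le2^k|r_k|\le1.1$ for all $k\ge1$. For every $K$, the residual $\hat r_K$ of the $K$-th network on the first sample satisfies $\mathbb P(\hat r_Kr_K\le0)\ge2/5$.*

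Some comments on these statements follow.

- *(The constant of [CCM26a].)* Apply Corollary 1.3 to the Mean ODEs with $D=\lfloor\mathrm{tow}(K)^6\rfloor$. On the resulting problem, an output bound $C_K/\sqrt D$ that holds at step $K$ with probability $2/3$ needs $C_K\ge c\,2^{-K}\mathrm{tow}(K)^3$. So the tower in the central estimate [CCM26a, Theorem 2.5], in its version with several samples, is necessary.
- *(Where the instability is.)* The parameters $\gamma$ are finely tuned and $\eta t$ is large. The loss can look harmless, but the weights, the hidden states and the unsupervised output coordinates of the limit grow at tower speed. Large weights are unavoidable in any such example, by (5.8) below.
- *(Scope.)* The lower bounds are for unclipped gradient descent with tied, frozen embeddings. We do not prove them for independent embeddings, for clipped dynamics, or for $\rho=\tanh$.

### 1.3 Stable training and tightness of the horizon

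Write $\|\theta\|^2=\int_0^1\mathbb E|\theta(s,\omega)|^2ds$ and $T=K\eta$. We call the limit *$\mathcal E$-stable up to step $K$* if
$$\frac1\eta\sum_{k<K}\|\theta_{k+1}-\theta_k\|^2\le\mathcal E.$$
For nonnegative losses, this follows from the usual descent inequality $\mathrm{Loss}(\theta_{k+1})\le\mathrm{Loss}(\theta_k)-\frac1{2\eta}\|\theta_{k+1}-\theta_k\|^2$, with $\mathcal E=2\,\mathrm{Loss}(\theta_0)$. Nothing is assumed about the finite network.

**Theorem 1.4 (Size required under stable training).** *Let $\eta\in(0,1]$, $K\ge2$ and $T\ge1$.*

*(i) Let Assumption 1 hold, with $\rho$ affine or $\|\rho\|_\infty\le C_0$, and let the limit be $\mathcal E$-stable up to step $K$. There is $C=C(C_0,\mathcal E)$ such that (1.4) holds for $L=M=D=m$ whenever*
$$\log m\ge CK\log(1+\eta e^{CT}).$$

*(ii) Under Assumption 2, there are $c,C_0,\mathcal E>0$, depending only on $\rho$, for which the following holds. There are two problems with $n=2$ and $N=4$ that satisfy Assumption 1 and have losses with values in $[0,C_0]$. Up to step $K$, both limits are $\mathcal E$-stable and have nonincreasing loss. Every ResNet or Mean ODE with*
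$$\log D\le cK\log(1+\eta e^{cT})$$
*has, on one of the two problems, output error at least $c$ at step $K$ with probability at least $2/5$.*

The identity activation is covered by both parts, so the bounds match over the class in (i). The table gives the resulting worst-case laws for a network with $P$ parameters.

| Training | Required size | Horizon of validity |
|---|---|---|
| arbitrary | $\mathrm{tow}(K+O(1))$ | $K=\log^*P+O(1)$ |
| stable, $\eta$ fixed | $\exp\Theta(K^2)$ | $K=\Theta(\sqrt{\log P})$ |
| stable, $\eta\to0$ | $\exp\exp\Theta(T)$ | $T=\Theta(\log\log P)$ |

The losses in (ii) are nonconvex and depend on $T$. For unbounded nonlinear activations such as GELU, a gap remains in the stable case. At fixed $\eta$ we prove the lower bound $\exp(cK^2)$ and, by (5.8), the upper bound $\exp(CK^3)$.

### 1.4 Related work

**Large-scale limits of ResNets.** Chizat [Chi25] proved convergence to the Mean ODE, and [CCM26a] added the large-$D$ limit. The follow-up [CCM26b] identified the limit as (1.3), removed the clipping and the condition $D=O(M)$, and obtained bounds uniform in $N$. Gibson and Reisinger [GR26b] proved a faster rate for the outputs. These results concern bounded horizons. In their work on AdamW, Gibson and Reisinger [GR26a] note that a naive extension of existing estimates would be triply exponential in the number of steps. We know of no earlier lower bound on the dependence on $K$ for this limit. Our upper bound uses the propagation of chaos scheme of [Chi25]. Only its explicit dependence on $K$ and $\eta$ is new.

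**Long-time mean-field approximation.** Han-Kwan and Nguyen [HN16] showed that mean-field approximations can fail at logarithmic times near unstable equilibria. For shallow networks, Glasgow, Wu and Bruna [GWB25] give conditions for going beyond logarithmic time. The closest lower bound is that of Wang and Yang [WY26]. They construct two-layer networks that need width exponential in a power of the inverse accuracy to follow their limit throughout training. In their setting the Hessian is bounded, so errors grow at most exponentially in time. The faster growth found here comes from depth.

**Chaos and prescribed convergence curves.** Gradient descent with large steps is known to be chaotic on polynomial models [CBGA23, LM25]. Theorem 1.1 is similar in spirit to the theorem that any nonincreasing residual curve is possible for GMRES [GPS96]. Its proof recalls the coding of orbits of the complex exponential map by itineraries [DK84].

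We borrow three ideas. Hajjar and Chizat [HC23] observed that odd symmetry makes wide two-layer networks linear. The testing argument is Le Cam's two-point method [Tsy09, Chapter 2]. The random depths in Section 5 are those of randomized Euler schemes [KW17].

### 1.5 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a matrix. The constants $c,C>0$ may change between lines, and each section states what they depend on. A prime on a state variable denotes its value at the next training step. Complex logarithms are principal.

For a family $f^{j\ell}$ indexed by neurons, let $\|f\|_\ell^2=M^{-1}\sum_j|f^{j\ell}|^2$. If $U^\ell$ is the matrix with columns $u^{j\ell}$, let $\|U^\ell\|_*=\|U^\ell\|/\sqrt M$. For a vector $x$ and scalars $f^{j\ell}$,
$$\|U^\ell\|_*\le\|u\|_\ell,\qquad\|u\cdot x\|_\ell\le\|U^\ell\|_*|x|,\qquad\Big|\frac1M\sum_ju^{j\ell}f^{j\ell}\Big|\le\|U^\ell\|_*\|f\|_\ell.\tag{1.5}$$
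A standard Gaussian $D\times M$ matrix with $D\le M$ satisfies $\mathbb E\|U\|_*^2\le C$ [Ver18, Section 4.4].

## 2 Main technical results

### 2.1 Explicit limit for symmetric data

Call a dataset *symmetric* if its samples come in pairs $(x,\mathrm{loss})$ and $(-x,\mathrm{loss}(-\,\cdot))$. Split $\mathbb R^n$ into orthogonal blocks. Let $\mathcal A$ be the algebra of matrices that act on each block as a real scalar or, on some designated two-dimensional blocks, as a complex scalar. This algebra is commutative, and transposition acts on it as complex conjugation.

**Proposition 2.1.** *Let Assumption 2 hold, with tied embeddings and symmetric data. Suppose that*
$$\mathbf R(F):=\frac1N\sum_i\nabla\mathrm{loss}_i(Fx_i)\,x_i^\top\in\mathcal A\qquad\text{for all }F\in\mathcal A.$$
*Then $\theta_k$ is linear in $\omega$ and independent of $s$. The matrices $\mathbf A_k=\nu\mathbb E[v_ku_k^\top]$ and $\boldsymbol\Sigma_k=\nu\mathbb E[u_ku_k^\top]=\nu\mathbb E[v_kv_k^\top]$ lie in $\mathcal A$, and $y_k(x)=e^{\mathbf A_k}x$. With $\mathbf g=\eta\nu\,\mathbf R(e^{\mathbf A})e^{\mathbf A^\top}$, one step is $u'=u-\mathbf g^\top v$ and $v'=v-\mathbf gu$. On each block, the scalars representing $\mathbf A,\boldsymbol\Sigma,\mathbf g$ satisfy*
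$$a'=a-2\sigma g+g^2\bar a,\qquad\sigma'=\sigma(1+|g|^2)-2\,\mathrm{Re}(\bar ag),\qquad(a_0,\sigma_0)=(0,\nu).\tag{2.1}$$

*Proof.* We argue by induction on $k$. The law of $(u,v)$ is invariant under $(u,v)\mapsto(-u,-v)$. Since $\rho(p)-\rho(-p)=2\nu p$ and $\rho'(p)+\rho'(-p)=2\nu$, equations (1.3) become $\partial_sh=\mathbf Ah$ and $\partial_sb=-\mathbf A^\top b$.

Paired samples therefore have opposite $h$ and opposite $b$. Summing the update over each pair and using the same two identities gives $u'=u-\mathbf g^\top v$ and $v'=v-\mathbf gu$, where
$$\mathbf g=\frac{\eta\nu}N\sum_ib_i(s)h_i(s)^\top=\eta\nu\,e^{(1-s)\mathbf A^\top}\mathbf R(e^{\mathbf A})e^{s\mathbf A^\top}=\eta\nu\,\mathbf R(e^{\mathbf A})e^{\mathbf A^\top}.$$
Expanding the second moments yields $\mathbf A'=\mathbf A-2\boldsymbol\Sigma\mathbf g+\mathbf g\mathbf A^\top\mathbf g$. By commutativity, both $\nu\mathbb E[u'u'^\top]$ and $\nu\mathbb E[v'v'^\top]$ equal $\boldsymbol\Sigma(I+\mathbf g^\top\mathbf g)-\mathbf A^\top\mathbf g-\mathbf g^\top\mathbf A$. ∎

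### 2.2 Indistinguishable problems

Let $n\in\{2,4\}$ and $S_\gamma=\mathrm{diag}(\sqrt{\gamma_1}I_{n/2},\sqrt{\gamma_2}I_{n/2})$. Consider problems with tied embeddings and samples $(S_\gamma x_i^0,\ \mathrm{loss}^0_i(S_\gamma\,\cdot))$, where $x_i^0$ and $\mathrm{loss}_i^0$ do not depend on $\gamma$. The problems $\mathrm{LS}(\gamma)$ have this form.

**Lemma 2.2.** *For every ResNet or Mean ODE, the laws of $(S_\gamma\hat y_k(x_i))_{k,i}$ at two parameters $\gamma,\tilde\gamma\in[\frac12,2]^2$ are within $\sqrt{2D}\,|\gamma-\tilde\gamma|$ in total variation.*

*Proof.* We have $\hat h^0=WS_\gamma x^0$, $S_\gamma\hat y=(WS_\gamma)^\top\hat h^L$ and $\hat b^L=WS_\gamma\nabla\mathrm{loss}^0(S_\gamma\hat y)$. So the sequence is a function of $WS_\gamma$ and of the initial block weights, and this function does not depend on $\gamma$.

The Kullback–Leibler divergence between centered Gaussians with variance ratio $x=\gamma_j/\tilde\gamma_j$ is
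$$\tfrac12(x-1-\log x)\le\frac{(x-1)^2}{2x}\le2(\gamma_j-\tilde\gamma_j)^2.$$
Each $\gamma_j$ governs at most $2D$ independent entries of $WS_\gamma$. The total divergence is thus at most $4D|\gamma-\tilde\gamma|^2$, and Pinsker's inequality gives the claim. ∎

### 2.3 Convergence with explicit constants

**Theorem 2.3.** *Let Assumption 1 hold and let $K\ge1$. Set $\Lambda=1+\max_{k\le K}\|\theta_k\|^2$. Let $B\ge1$ satisfy $\|\rho''\|_\infty|v_k(s,\omega)|\le B(1+|\omega|)$ for all $k\le K$, $s$ and $\omega$. There is $C=C(C_0)$ such that, for $D\le M$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta_K\le\frac{e^{C\Lambda}}\delta\Big(1+\eta\,e^{C\Lambda}B\sqrt{\log(2LM/\delta)}\Big)^{4K}\,\mathrm{Rate},\tag{2.2}$$
*as long as this bound is at most $1$.*

### 2.4 Heuristic picture of the constructions

This subsection is not used in the proofs.

In $\mathrm{LS}(\gamma)$, the prediction is the sum of an oscillating term of size $e^{\mathrm{Re}\,a}$ and a positive term of size $e^\alpha$. They can cancel and leave any desired residual. The gradient does not cancel, and the term $g^2\bar a$ in (2.1) multiplies both exponents by roughly $e^{2\alpha}$. A second cancellation requires the two new amplitudes and the new phase to be matched. These are two real conditions, and there are two parameters. Since each step is strongly expanding, the conditions can be met by an adjustment that barely affects earlier steps.

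Under stable training, the exponents are at most of order $T$. The curvature can still reach $e^{cT}$ in a direction along which the limit does not move. Each step then multiplies a perturbation by $1+\eta e^{cT}$.

**Organisation of the proofs.** Section 3 proves Theorem 1.1. Section 4 proves the lower bounds. Section 5 proves Theorem 2.3 and deduces the upper bounds.

## 3 Construction of prescribed learning curves

In this section $C$ depends only on $\eta$ and $\nu$. We fix $A_*\ge100$ large in terms of $\eta,\nu$, and then $t_0$ large in terms of $A_*,\eta,\nu$.

Apply Proposition 2.1 to $\mathrm{LS}(\gamma)$, with complex scalars on the first copy of $\mathbb C$ and real scalars on the second. For $F=(f_1,f_2)\in\mathcal A$, every sample has residual $r=\gamma_1\mathrm{Re}((1+\mathrm i)f_1)+\gamma_2f_2-t$. Averaging over the sign removes the off-diagonal blocks of $\mathsf cx^\top$. Averaging over $\mathsf e$ then gives $\mathbf R(F)=\frac r2((1-\mathrm i)\gamma_1,\gamma_2)\in\mathcal A$.

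Write $(a,\sigma,g)$ for the variables of the complex block and $(\alpha,\tau,G)$ for those of the real block. Both triples follow (2.1), and with $\vartheta=\eta\nu/2$,
$$z=(1+\mathrm i)\gamma_1e^a,\qquad\zeta=\gamma_2e^\alpha,\qquad r=\mathrm{Re}\,z+\zeta-t,\qquad g=\vartheta r\bar z,\qquad G=\vartheta r\zeta.\tag{3.1}$$

### 3.1 Charts

Let $\mathbb D=\{\lambda\in\mathbb C:|\lambda|\le\frac12\}$ and $\kappa(\gamma)=\log((1+\mathrm i)\gamma_1/\gamma_2)$.

**Definition 3.1.** A *chart at step $k$* consists of a map $\Phi:\mathbb D\to[\frac12,2]^2$, an odd multiple $A>0$ of $\pi$, and a sign $\varepsilon$. We require that the state at step $k$ for $\gamma=\Phi(\lambda)$, as a function of $\lambda\in\mathbb D$, satisfy:

- (C1) $a-\alpha=\mathrm i\varepsilon A+\log(1+\lambda)-\kappa(\gamma)$;
- (C2) $|\alpha/A-1|\le\frac12-2^{-k-1}$ and $0\le\sigma,\tau\le A^3$;
- (C3) $\mathrm{Lip}\,\Phi\le A^{-1/2}$, $\ \mathrm{Lip}\,\alpha\le A^{1/2}$, and $\mathrm{Lip}\,\sigma,\ \mathrm{Lip}\,\tau\le A^3$;
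- (C4) $A\ge A_*\mathrm{tow}(k)^8$ and $A\ge\eta\nu^2t$.

In a chart, (C1) and (3.1) give
$$z=-(1+\lambda)\zeta,\qquad r=-\zeta\,\mathrm{Re}\,\lambda-t,\qquad g=-G(1+\bar\lambda).\tag{3.2}$$

### 3.2 Base case

**Lemma 3.2.** *There is a chart at step $1$.*

*Proof.* We have $r_0=\gamma_1+\gamma_2-t$, and (2.1) gives
$$(a_1,\alpha_1)=\eta\nu^2(t-\gamma_1-\gamma_2)\big((1-\mathrm i)\gamma_1,\ \gamma_2\big).$$
Let $A$ be the smallest odd multiple of $\pi$ with $A\ge\eta\nu^2t$, and let $\varepsilon=-1$. After division by $\eta\nu^2t$, condition (C1) takes the form
$$(\gamma_1-\gamma_2)-\mathrm i(\gamma_1-1)=E(\gamma,\lambda),$$
where $|E|$ and $\mathrm{Lip}\,E$ are at most $C/t$ on $[\frac12,2]^2\times\mathbb D$. The left side is an invertible real-linear function of $\gamma-(1,1)$. The contraction principle gives a solution $\gamma=\Phi(\lambda)$ with $|\Phi-(1,1)|\le C/t$ and $\mathrm{Lip}\,\Phi\le C/t$.

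It follows that $|\alpha_1/A-1|\le C/t$ and $\mathrm{Lip}\,\alpha_1\le C$. The quantities $\sigma_1=\nu(1+|g_0|^2)$ and $\tau_1=\nu(1+G_0^2)$ are at most $Ct^2$, with Lipschitz constants at most $Ct$. So (C2)–(C4) hold for $t\ge t_0$. ∎

### 3.3 Inductive step

**Lemma 3.3.** *Let $(\Phi,A,\varepsilon)$ be a chart at step $k$, and let $1/\mathrm{tow}(k)\le|r^*|\le\mathrm{tow}(k)$. There is a chart $(\Phi',A',-\varepsilon)$ at step $k+1$ with $\Phi'(\mathbb D)\subset\Phi(\mathbb D)$, on whose image $|r_k/r^*-1|\le CA^{-1/2}$.*

*Proof.* **The new scale.** Let $A'$ be the smallest odd multiple of $\pi$ that is at least $A(\vartheta r^*\zeta(0))^2$. Set $G_*=\mathrm{sign}(r^*)\sqrt{A'/A}$. Since $\zeta\ge e^{A/2}/2$ and $1/A\le|r^*|\le A$,
$$|G_*|\ge e^{A/4},\qquad A'=G_*^2A\ge Ae^{A/2},\qquad\Big|\frac{G_*}{\vartheta r^*\zeta(0)}-1\Big|\le\frac CA.\tag{3.3}$$
In particular, $A'$ satisfies (C4) at step $k+1$.

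**The equations.** We work on
$$\mathbb B=\{(\lambda,\xi)\in\mathbb C\times\mathbb R:|\lambda|+|\xi|\le A^{-3/4}\}.$$
On $\mathbb B$, put $G=G_*\sqrt{1+\xi}$ and $g=-G(1+\bar\lambda)$, and define $a',\sigma',\alpha',\tau'$ from these by (2.1). By (3.1) and (3.2), they are the true state at step $k+1$ provided that $G=\vartheta r\zeta$, that is,
$$\mathrm{Re}\,\lambda=-\frac t\zeta-\frac G{\vartheta\zeta^2}.\tag{3.4}$$
For a given $\mu\in\mathbb D$, we also want $a'-\alpha'=-\mathrm i\varepsilon A'+\log(1+\mu)-\kappa(\gamma)$. By (2.1),
$$a'-\alpha'=(a-\alpha)+2G\big(\sigma(1+\bar\lambda)+\tau\big)+G^2\big((1+\bar\lambda)^2\bar a-\alpha\big).$$
Use (C1), take conjugates and divide by $A'$. The requirement becomes
$$(1+\xi)\frac{(1+\lambda)^2a-\alpha}A-\mathrm i\varepsilon=\frac{\log(1+\bar\mu)-Z}{A'},\tag{3.5}$$
where $Z=-\mathrm i\varepsilon A+\log(1+\bar\lambda)+2G(\sigma(1+\lambda)+\tau)$.

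**Solving the equations.** Call a function on $\mathbb B$ *small* if it is bounded by $C/A$ and is $CA^{-3/4}$-Lipschitz. We examine three terms.

First, $\mathrm{Lip}(\log\zeta)\le CA^{1/2}$, so $|\zeta/\zeta(0)-1|\le CA^{-1/4}$ on $\mathbb B$. Also $t\le CA$ and $|G|/\zeta\le CA$. The right side of (3.4) and its Lipschitz constant are therefore at most $CA^{3/2}e^{-A/2}$. So it is small.

Second, $|Z|$ and $\mathrm{Lip}\,Z$ are at most $C|G_*|A^3$. So $Z/A'$ is small, by (3.3).

Third, set $w=\log(1+\lambda)-\kappa(\Phi(\lambda))$, so that $|w|,\mathrm{Lip}\,w\le C$. Set $\chi=\alpha(0)/A\in[\frac12,\frac32]$ and $f=(\alpha-\alpha(0)+w)/A$. Then $a/A=\chi+\mathrm i\varepsilon+f$. On $\mathbb B$ we have $|f|\le C/A$ and $\mathrm{Lip}\,f\le CA^{-1/2}$. The left side of (3.5) equals
$$\mathrm i\varepsilon\xi+2(\chi+\mathrm i\varepsilon)\lambda+\Big[(1+\xi)\frac wA+\big(\lambda^2+\xi(2\lambda+\lambda^2)\big)(\chi+\mathrm i\varepsilon)+(1+\xi)(2\lambda+\lambda^2)f\Big],$$
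and the bracket is small.

The system (3.4)–(3.5) thus reads
$$\mathcal T(\lambda,\xi):=\big(\mathrm{Re}\,\lambda,\ \mathrm i\varepsilon\xi+2(\chi+\mathrm i\varepsilon)\lambda\big)=E(\lambda,\xi)+\Big(0,\frac{\log(1+\bar\mu)}{A'}\Big),$$
with $E$ small and independent of $\mu$. The real-linear map $\mathcal T$ has an inverse of norm at most $C$. Indeed, its first component gives $\mathrm{Re}\,\lambda$, the real part of the second then gives $\mathrm{Im}\,\lambda$, and the imaginary part gives $\xi$. For large $A_*$, the contraction principle on $\mathbb B$ yields a solution $(\lambda(\mu),\xi(\mu))$ with
$$|\lambda(\mu)|+|\xi(\mu)|\le C/A,\qquad\mathrm{Lip}_\mu(\lambda,\xi)\le C/A'.\tag{3.6}$$

**The new chart.** Put $\Phi'(\mu)=\Phi(\lambda(\mu))$. Condition (C1) holds by construction.

For (C2), we have
$$\Big|\frac{\alpha'}{A'}-\frac\alpha A\Big|=\Big|\frac{\xi\alpha}A+\frac{\alpha-2\tau G}{A'}\Big|\le\frac CA\le2^{-k-2}.$$
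Moreover $\sigma',\tau'\le CG_*^2A^3=CA^2A'\le A'^3$, and both are nonnegative as second moments.

For (C3), on $\mathbb B$ we have $\mathrm{Lip}\,\alpha'\le CA'$ and $\mathrm{Lip}\,\sigma',\mathrm{Lip}\,\tau'\le CA^2A'$. By (3.6), their Lipschitz constants in $\mu$ are at most $C$ and $CA^2$ respectively, while $\mathrm{Lip}\,\Phi'\le C/A'$. These bounds imply (C3).

Finally, $r_k=G_*\sqrt{1+\xi}/(\vartheta\zeta(\lambda))$. By (3.3), (3.6) and $\mathrm{Lip}(\log\zeta)\le CA^{1/2}$, we get $|r_k/r^*-1|\le CA^{-1/2}$. ∎

### 3.4 Proof of Theorem 1.1

Start from Lemma 3.2 and apply Lemma 3.3 successively with $r_1^*,r_2^*,\dots$. This gives nested nonempty compact sets $\Phi_k(\mathbb D)$, where $\Phi_k$ depends only on $r_1^*,\dots,r^*_{k-1}$. By (C3) and (C4), the diameter of $\Phi_k(\mathbb D)$ is at most $\frac1{10}\mathrm{tow}(k)^{-4}$.

Let $\gamma(r^*)$ be the point in their intersection. Its residuals satisfy $|r_k/r_k^*-1|\le CA_*^{-1/2}\mathrm{tow}(k)^{-4}$, which gives the first claim for large $A_*$. Two curves that agree for $k<K$ share the chart $\Phi_K$, which gives the second. ∎

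## 4 Lower bounds

### 4.1 Proofs of Theorem 1.2(i)–(ii) and Corollary 1.3

*Proof of Theorem 1.2(i).* The residuals are functions of $S_\gamma\hat y_k(x_i)$ that do not depend on $\gamma$. By Lemma 2.2 and Theorem 1.1, the total variation is at most $\sqrt{2D}\,\mathrm{tow}(K)^{-4}/10\le1/10$. ∎

*Proof of Theorem 1.2(ii).* Here $C$ depends on $\rho,\eta,t$. Let $Y_k=2+\max_\ell(\|\hat U_k^\ell\|_*\vee\|\hat V_k^\ell\|_*)$. By Markov's inequality, with probability at least $1/2$ we have $\|W\|\le C$ and $Y_0\le C\sqrt L$.

By (1.5), each layer multiplies $1+|\hat h|$ and $|\hat b|$ by at most $1+CY_k^2$. Hence $|\hat h_k^\ell|$, $|\hat y_k|$ and $|\hat b_k^\ell|$ are at most $Y_k^{CL}$, and (1.2) gives $Y_{k+1}\le Y_k^{CL}$. Therefore
$$\log|\hat y_K|\le(CL)^{K+2}\le\mathrm{tow}(K)$$
when $L\le\mathrm{tow}(K-1)$ and $K\ge K_0$. On the other hand, (C2) and (C4) give $|y_K|\ge\sqrt{\gamma_2}\,e^{\alpha_K}\ge2\,\mathrm{tow}(K+1)$. ∎

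*Proof of Corollary 1.3.* We take $r_k^*=\varepsilon_k2^{-k}$ and choose the signs recursively. Given $\varepsilon_1,\dots,\varepsilon_{K-1}$, complete them arbitrarily to obtain an auxiliary problem. Choose $\varepsilon_K$ so that, on the auxiliary problem, the $K$-th network has $\mathbb P(\varepsilon_K\hat r_K\le0)\ge1/2$. The final curve agrees with the auxiliary one for $k<K$. By Theorem 1.2(i), this probability is at least $2/5$ on the final problem, where $r_K$ has sign $\varepsilon_K$. ∎

### 4.2 Proof of Theorem 1.4(ii)

In this subsection $c$ and $C$ depend only on $\nu$. Let $c_0=\min\{\frac1{16},\frac\nu{64},\frac1{4\nu}\}$.

**The problems.** Define $\psi(x)=c_0\big(T(1+x_+)\big)^{-1/2}$ for $x\le T$. Let $\psi$ vanish on $[T+1,\infty)$ and be affine on $[T,T+1]$. Then $0\le\psi\le c_0$, $\mathrm{Lip}\,\psi\le c_0$ and $\int_0^\infty\psi\le C$.

Define $\varphi$ by $\varphi(+\infty)=0$ and $\varphi'(z)=-\psi(\log z)/z$ for $z\ge\frac12$, with $\varphi'$ affine on $[0,\frac12]$ and zero on $(-\infty,0]$. Then $\varphi$ is nonincreasing, $0\le\varphi\le C$, and $\mathrm{Lip}\,\varphi'\le8c_0\le\frac12$. Put
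$$\Psi(z_1,z_2)=\varphi(z_1)+\varphi(z_2)+1+\cos(z_1-z_2).$$
In the notation of Section 2.2, take four samples $x^0=\mathsf e\in\{\pm1\}^2$ with $\mathrm{loss}^0(y)=\Psi(\mathsf e_1y_1,\mathsf e_2y_2)$, and take $\gamma=(1+\delta,1)$ with $\delta\in[0,1]$. Assumption 1 holds uniformly in $T$, $\eta$ and $\delta$.

Proposition 2.1 applies with two real blocks, since $\mathbf R(F)=\mathrm{diag}(\gamma_j\partial_j\Psi)$ for diagonal $F$. Set $z_j=\gamma_je^{a_j}$ and $d=z_1-z_2$. The loss equals $\Psi(z)$, and $\beta_j:=-g_j=-\eta\nu z_j\partial_j\Psi(z)$. When $z_1,z_2\ge\frac12$,
$$\beta_1=\eta\nu\big(\psi(\log z_1)+z_1\sin d\big),\qquad\beta_2=\eta\nu\big(\psi(\log z_2)-z_2\sin d\big).$$
The variables $p_j=\sigma_j+a_j$ and $q_j=\sigma_j-a_j$ start at $\nu$. By (2.1),
$$p_j'=p_j(1+\beta_j)^2,\qquad q_j'=q_j(1-\beta_j)^2.\tag{4.1}$$
In particular, $z_j'-z_j$ has the sign of $\beta_j$ when $|\beta_j|\le\frac12$. For $\delta=0$, symmetry gives $d_k=0$ for all $k$.

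**Growth of the gap.** Put $w=\eta\nu z_1|d|$. Call $\delta$ *admissible* if $|d_k|\le c_0$ for $k\le K$ and $w_k\le\frac14$ for $k<K$. For admissible $\delta$, we show by induction that
$$p_1\ge\max(\nu,p_2),\qquad q_1\le\min(\nu,q_2)\tag{4.2}$$
up to step $K$. Suppose (4.2) holds at a step $k<K$. Then $z_1\ge1$, and
$$\chi:=\log(z_1/z_2)=\log(1+\delta)+\tfrac12(p_1-p_2)+\tfrac12(q_2-q_1)$$
is a sum of nonnegative terms. Hence $d\ge0$, $z_2\ge z_1/2$ and $\chi\le d/z_2\le2d$. Using $d/2\le\sin d\le d$, we get
$$\beta_1-\beta_2\ge\eta\nu\big(\tfrac34z_1d-c_0\chi\big)\ge\tfrac w2,\qquad\beta_1+\beta_2\ge0,\qquad\beta_1\le\eta\nu c_0+w\le\tfrac12.$$
So $|\beta_2|\le\beta_1\le\frac12$, and (4.1) propagates (4.2).

The same bounds and (4.1) give
$$p_1'-p_2'\ge p_1w+(1-2\beta_1)(p_1-p_2),\qquad q_2'-q_1'\ge(1-2\beta_1)(q_2-q_1).$$
Thus $\chi'\ge\chi+p_1w/2-2\beta_1\chi$. Since $\beta_1\chi\le2d(\eta\nu c_0+w)\le4c_0w$ and $p_1\ge\nu\ge64c_0$, this yields $\chi'\ge\chi+p_1w/4$. Now $d=z_1(1-e^{-\chi})$, $z_1'\ge z_1$ and $e^{-\chi'}\ge\frac12$. Therefore
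$$d'-d\ge z_1e^{-\chi'}(\chi'-\chi)\ge\tfrac18z_1p_1w\ge\tfrac18\eta\nu^2z_1^2\,d.\tag{4.3}$$

In particular, $d_k$ is nondecreasing and $w_k\le8c_0/\nu\le\frac18$ for $k<K$. Admissibility is a closed condition that holds at $\delta=0$ and forces $\delta=d_0\le c_0$. Let $\delta_*$ be the largest admissible value. The constraints on $w_k$ are slack at $\delta_*$, so continuity in $\delta$ forces $d_K=c_0$ there. Our two problems are $\delta=0$ and $\delta=\delta_*$.

**Size of $\delta_*$.** Let $x=\log z_1\ge0$. We have $\sigma_1\ge\max(a_1,\nu/2)\ge c(1+x)$. While $x\le T$, equation (2.1) gives
$$x'-x=2\sigma_1\beta_1+a_1\beta_1^2\ge c\eta\sqrt{(1+x)/T}.$$
Hence $\sqrt{1+x}$ increases by at least $c\eta/\sqrt T$ at each such step. As $x$ never decreases, $x_k\ge\min\{T,c(k\eta)^2/T\}\ge cT$ for $K/4\le k\le K$. At least $K/2$ indices $k<K$ are in this range. Using (4.3) and $1+cy\ge(1+y)^c$ for $c\le1$, we obtain
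$$\delta_*\le c_0(1+\eta e^{cT})^{-cK/2}.\tag{4.4}$$

**Stability.** For admissible $\delta$, we have $\sigma_1\le p_1$ and $\sigma_2\le p_1+\chi\le2p_1$. By Proposition 2.1,
$$\frac1\eta\|\theta'-\theta\|^2=\frac2{\eta\nu}\sum_j\sigma_j\beta_j^2\le C\eta\,p_1\psi(x)^2+C\,\frac{p_1w^2}\eta.$$
Since $p_1=2a_1+q_1\le2x+\nu$, the first term is at most $C\eta/T$. By (4.3), the second is at most $Cd(d'-d)$. Summing over $k<K$ gives a constant $\mathcal E$.

**Monotonicity of the loss.** If $\beta_2\ge0$, then $z_1$, $z_2$ and $d\in[0,c_0]$ do not decrease, so no term of $\Psi$ increases.

If $\beta_2<0$, the increment $(\iota_1,\iota_2)=z'-z$ has $\iota_1\ge0\ge\iota_2$ and $\iota_j\partial_j\Psi(z)\le0$. Along the segment from $z$ to $z'$, the second derivative of $\Psi$ is almost everywhere at most
$$\tfrac12(\iota_1^2+\iota_2^2)-\cos(c_0)(\iota_1-\iota_2)^2\le0.$$
So $\Psi(z')\le\Psi(z)$ in this case too.

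**Conclusion.** Let $\log D\le cK\log(1+\eta e^{cT})$, with $c$ as in (4.4). Then $\sqrt{2D}\,\delta_*\le1/10$. Let $\hat d$ be the difference of the two coordinates of $S_\gamma\hat y_K$ on the sample $\mathsf e=(1,1)$. Its limit value is $0$ on one problem and $c_0$ on the other. By Lemma 2.2,
$$\mathbb P_{\delta=0}(\hat d\ge c_0/2)+\mathbb P_{\delta=\delta_*}(\hat d<c_0/2)\ge9/10.$$
Since $|\hat d-d_K|\le2|\hat y_K-y_K|$, on one of the problems the output error is at least $c_0/4$ with probability at least $2/5$. ∎

## 5 Quantitative convergence

In this section $C$ depends only on $C_0$, unless stated otherwise. The letter $R$ denotes a quantity $e^{C\Lambda}$, whose constant may increase from line to line but does not depend on $k$, $K$ or $\eta$.

### 5.1 A priori estimates on the limit

**Lemma 5.1.** *Let $\Lambda_k=1+\|\theta_k\|^2$ and $\Gamma=(1+\eta R)^K$, with a sufficiently large constant in $R$. For $k\le K$:*

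*(a) $|h_k|,|b_k|\le e^{C\Lambda_k}$, $\ |\theta_{k+1}-\theta_k|\le\eta e^{C\Lambda_k}(1+|\theta_k|)$ pointwise, and $\Lambda_{k+1}\le e^{C\Lambda_k}$.*

*(b) $1+|\theta_k(s,\omega)|\le\Gamma(1+|\omega|)$, and $h_k,b_k$ are $R\Gamma^2$-Lipschitz in $s$.*

*(c) One may always take $B=C\Gamma$. One may take $B=1$ if $\rho$ is affine, and $B=(1+T)R$ if $\|\rho\|_\infty\le C_0$.*

*Proof.* By (1.3), $|\partial_sh|\le C(1+\mathbb E|\theta|^2)(1+|h|)$ and $|\partial_sb|\le C\,\mathbb E|\theta|^2\,|b|$. Grönwall's lemma bounds $h$, then $b(1)$, then $b$. The update rule gives the second claim of (a), and integrating it gives the third.

Iterating the second claim gives the pointwise bound in (b). The two differential inequalities then give the Lipschitz bounds. Part (c) follows from (b) in general and is trivial for affine $\rho$. For bounded $\rho$, it follows from $|v_{k+1}-v_k|\le\eta R$. ∎

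### 5.2 Proof of Theorem 2.3

Put $\varpi=\sqrt{\log(2LM/\delta)}$. We assume that the right side of (2.2) is at most $1$, with a sufficiently large $C$. In particular, $D\ge n$.

**Comparison neurons.** Let $J=W(W^\top W)^{-1/2}$, an isometry from $\mathbb R^n$ into $\mathbb R^D$. It satisfies $\mathbb E\|W-J\|\le\mathbb E\|W^\top W-I\|\le C/\sqrt D$.

Give neuron $(j,\ell)$ the seed $\omega^{j\ell}=(J^\top\hat u_0^{j\ell},J^\top\hat v_0^{j\ell})$ and an independent depth $s^{j\ell}$, uniform on $[\frac{\ell-1}L,\frac\ell L]$. Write $(u_k^{j\ell},v_k^{j\ell})=\theta_k^{j\ell}=\theta_k(s^{j\ell},\omega^{j\ell})$, and set
$$\bar u_k^{j\ell}=(I-JJ^\top)\hat u_0^{j\ell}+Ju_k^{j\ell},\qquad\bar v_k^{j\ell}=(I-JJ^\top)\hat v_0^{j\ell}+Jv_k^{j\ell}.$$
Given $W$, these neurons are independent and the seeds are standard Gaussian. The first summands are centered and independent of the seeds and depths.

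Fix a step and a sample. Let $p^{j\ell}=u^{j\ell}\cdot h(s^{j\ell})$ and $q^{j\ell}=v^{j\ell}\cdot b(s^{j\ell})$. Define
$$
\begin{aligned}
Z_\ell^h&=\frac1{LM}\sum_{l\le\ell}\sum_j\bar v^{jl}\rho(p^{jl})-J\big(h(\ell/L)-h(0)\big),\\
Z_\ell^b&=\frac1{LM}\sum_{l>\ell}\sum_j\bar u^{jl}\rho'(p^{jl})q^{jl}-J\big(b(\ell/L)-b(1)\big).
\end{aligned}
$$
By (1.3), given $W$, these are sums of independent centered vectors. By Lemma 5.1, $\bar v\rho(p)$ and $\bar u\rho'(p)q$ have second moments at most $R\Gamma^4D$. At step $k$, set
$$\xi_k=\|W-J\|+\Gamma^2/L+\max_{i,\ell}\big(|Z_\ell^h|+|Z_\ell^b|\big).$$
Doob's maximal inequality gives $\mathbb E\xi_k\le R\Gamma^2\,\mathrm{Rate}$.

**A good event.** Each of the following fails with probability at most $\delta/4$.

1. $\xi_K+\frac1K\sum_{k<K}\xi_k\le R\Gamma^2\,\mathrm{Rate}/\delta$, by Markov's inequality. This implies $\|W-J\|\le1$.
2. $1+\max_{j,\ell}|\omega^{j\ell}|\le C\varpi$, by Gaussian tails and a union bound.
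3. $\frac1{LM}\sum_{j,\ell}|\theta_k^{j\ell}|^2\le\Lambda$ for all $k\le K$. The mean of this average is at most $\Lambda-1$. By Lemma 5.1, $\big||\theta_{k+1}|^2-|\theta_k|^2\big|\le\eta R\Gamma^2(1+|\omega|)^2$. Telescoping in $k$ bounds the expected maximal deviation from the mean by $(1+T)R\Gamma^2/\sqrt{LM}$. This is at most $R\Gamma^3\,\mathrm{Rate}\le\delta/4$, and Markov's inequality applies.
4. $\frac1L\sum_\ell(\|\hat U_0^\ell\|_*^2+\|\hat V_0^\ell\|_*^2)\le C$. The square root of the left side has mean at most $C$ and is $(LM)^{-1/2}$-Lipschitz in the Gaussian entries. Gaussian concentration bounds the failure probability by $e^{-LM/2}\le\delta/4$.

The rest of the proof is deterministic, on the intersection of these events.

**Errors.** At step $k$, set
$$d_\ell=\|\hat u-\bar u\|_\ell+\|\hat v-\bar v\|_\ell,\qquad e_k=\Big(\frac1L\sum_\ell d_\ell^2\Big)^{1/2},\qquad\mu_\ell=1+\|\bar U^\ell\|_*+\|\bar V^\ell\|_*+d_\ell.$$
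Then $e_0=0$, and $\mu_\ell$ also bounds $\|\hat U^\ell\|_*$ and $\|\hat V^\ell\|_*$. Suppose that $e_k\le1$. Since $\bar u_k-\hat u_0=J(u_k-u_0)$, and likewise for $v$, events 3 and 4 give
$$\frac1L\sum_\ell\mu_\ell^2\le C\Lambda.\tag{5.1}$$
By (1.1), (1.5) and the discrete Grönwall lemma, $|\hat h^\ell|,|\hat b^\ell|\le R$. Since $u=J^\top\bar u$, we have $\|u\|_\ell\le\sqrt n\,\mu_\ell$, and likewise for $v$. Hence $\|p\|_\ell,\|q\|_\ell\le R\mu_\ell$.

Let $e_\ell^h=|\hat h^\ell-Jh(\ell/L)|$ and $e_\ell^b=|\hat b^\ell-Jb(\ell/L)|$. With $s_-=(\ell-1)/L$,
$$\hat p-p=\hat u\cdot\big(\hat h^{\ell-1}-Jh(s_-)\big)+(\hat u-\bar u)\cdot Jh(s_-)+u\cdot\big(h(s_-)-h(s^{j\ell})\big).$$
This identity, its analogue for $q$, and Lemma 5.1 give
$$\|\hat p-p\|_\ell\le\mu_\ell e^h_{\ell-1}+R(d_\ell+\mu_\ell\xi_k),\qquad\|\hat q-q\|_\ell\le\mu_\ell e^b_\ell+R(d_\ell+\mu_\ell\xi_k).\tag{5.2}$$

**Forward pass.** Write $\hat v\rho(\hat p)-\bar v\rho(p)=\hat v(\rho(\hat p)-\rho(p))+(\hat v-\bar v)\rho(p)$. By (1.5), (5.2) and the definition of $Z^h$,
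$$e_\ell^h\le C\xi_k+\frac1L\sum_{l\le\ell}\big(C\mu_l^2e^h_{l-1}+R\mu_ld_l+R\mu_l^2\xi_k\big).$$
Cauchy–Schwarz, (5.1) and Grönwall's lemma bound $e^h_\ell$, and the output error follows from $|\hat y-y|\le C(\|W-J\||\hat h^L|+e_L^h)$. We obtain
$$\max_\ell e_\ell^h+|\hat y-y|\le R(e_k+\xi_k).\tag{5.3}$$
Put $f_\ell=d_\ell+\mu_\ell(e_k+\xi_k)$. Then $\|\hat p-p\|_\ell\le Rf_\ell$ and $(\frac1L\sum_\ell f_\ell^2)^{1/2}\le R(e_k+\xi_k)$.

**Backward pass.** By event 2, $\|\rho''\|_\infty\max_{j,\ell}|q^{j\ell}|\le RB\varpi$. Together with (5.2), this gives
$$\|\rho'(\hat p)\hat q-\rho'(p)q\|_\ell\le C\mu_\ell e_\ell^b+RB\varpi f_\ell.\tag{5.4}$$
By (5.3), $e_L^b\le R(e_k+\xi_k)$. Splitting the increments as in the forward pass, we find
$$e_\ell^b\le R(e_k+\xi_k)+\frac1L\sum_{l>\ell}\big(C\mu_l^2e_l^b+RB\varpi\,\mu_lf_l\big).$$
The factor $B\varpi$ does not multiply $e^b_l$, so it stays out of the Grönwall exponent. Thus
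$$\max_\ell e_\ell^b\le RB\varpi(e_k+\xi_k).\tag{5.5}$$

**Weight update.** The increments of $\hat u-\bar u$ and $\hat v-\bar v$ are $-\eta$ times the sample averages of
$$\big(\rho'(\hat p)\hat q-\rho'(p)q\big)\hat h^{\ell-1}+\rho'(p)q\,\big(\hat h^{\ell-1}-Jh(s^{j\ell})\big)$$
and
$$\big(\rho(\hat p)-\rho(p)\big)\hat b^\ell+\rho(p)\big(\hat b^\ell-Jb(s^{j\ell})\big).$$
By (5.3)–(5.5) and Lemma 5.1(b), both expressions have $\|\cdot\|_\ell$ norm at most $RB\varpi f_\ell$. Therefore
$$e_{k+1}\le e_k+\eta RB\varpi(e_k+\xi_k).\tag{5.6}$$

Let $H=(1+\eta RB\varpi)^K$, with $R$ large enough that $H\ge\Gamma$. Since $K\eta RB\varpi\le H$, iterating (5.6) and using event 1 gives, for $k<K$,
$$e_{k+1}\le H^2\cdot\frac1K\sum_{k'<K}\xi_{k'}\le\frac{RH^4\,\mathrm{Rate}}\delta\le1.$$
This closes the induction on $e_k\le1$. Finally, (5.3) at step $K$ and $|Wh-Jh|\le R\xi_K$ give (2.2). ∎

### 5.3 Proofs of Theorems 1.2(iii) and 1.4(i)

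Take $L=M=D=m$, $\delta=m^{-1/8}$ and $X=\log m\ge1$. Then $\mathrm{Rate}\le3m^{-1/2}$ and $\varpi\le C\sqrt X$. By Theorem 2.3, estimate (1.4) holds as soon as
$$X\ge C\Big[\Lambda+K\log\big(1+\eta e^{C\Lambda}B\sqrt X\big)\Big].\tag{5.7}$$

*Proof of Theorem 1.2(iii).* Lemma 5.1(c) gives $\log B\le CK\Lambda$. Using $\log X\le2\sqrt X$, we see that (5.7) holds whenever
$$\log m\ge CK^2\Lambda.\tag{5.8}$$
Let $C_1\ge1$ be such that $\Lambda_{k+1}\le e^{C_1\Lambda_k}$. The numbers $Y_k=2C_1\Lambda_k\ge2C_1$ satisfy $Y_{k+1}\le2C_1e^{Y_k/2}\le e^{Y_k}$. Hence $\Lambda\le\mathrm{tow}(K+C)$. After enlarging $C$, condition (5.8) holds for all $m\ge\mathrm{tow}(K+C)$. ∎

*Proof of Theorem 1.4(i).* Constants may now depend on $\mathcal E$. By Cauchy–Schwarz, $\|\theta_k-\theta_0\|^2\le\mathcal ET$, so $\Lambda\le CT$. By Lemma 5.1(c), $B\le e^{CT}$. It therefore suffices that, for some $C_1\ge1$,
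$$X\ge C_1\Big[T+K\log\big(1+\eta e^{C_1T}\sqrt X\big)\Big].$$
The right side divided by $X$ is decreasing in $X$. So it is enough to check the inequality at $X_0=C_2K\log(1+\eta e^{C_2T})$, with $C_2=4C_1$.

Since $\log(1+\eta)\ge\eta/2$, we have $T\le2X_0/C_2$. Also $X_0\le C_2Te^{C_2T}\le e^{3C_2T/2}$, so $e^{C_1T}\sqrt{X_0}\le e^{C_2T}$. The right side is thus at most $3C_1X_0/C_2\le X_0$. ∎
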